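\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cK}{\mathcal{K}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}

\title{\bf Semiglobal Convergence of the IPG Observer\\
on the Newton Basin under a Spectral Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Iteratively Preconditioned Gradient-Descent (IPG) observer is a Newton-type observer for discrete-time nonlinear systems that inverts no matrix. Its known convergence theorem is local in both the estimate and the preconditioner, excludes noise, and requires the state to move slowly. We treat $C^2$ systems that evolve in a compact set and whose observability Jacobian has its eigenvalues in the open right half-plane; for a least-squares form of the observer, full rank suffices. With a suitable fixed step-size schedule and sufficiently many iterations $d$ per sample, we prove exponential convergence from any prescribed compact subset of the basin of the continuous Newton flow and any prescribed bounded set of preconditioners, however fast the state moves. The estimate includes an input-to-state bound for small measurement noise. The error contracts by a factor $\varrho^{d^2/2}$ per sample, with $\varrho<1$, and an example shows that the exponent is asymptotically optimal for the previously considered range of preconditioner step-sizes. We also give a necessary condition and a sufficient condition for local convergence in terms of one joint spectral radius. For schedules that use the measurements, locally invertible dynamics, and spectra that do not surround the origin, they leave only the marginal case undecided.
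\end{abstract}

\section{Introduction}
\label{sec:intro}

We study state estimation for the discrete-time system
\begin{equation}
x_{k+1}=F(x_k,u_k),\qquad y_k=h(x_k)+v_k,\qquad k\ge1, \label{eq:sys}
\end{equation}
with state $x_k\in\R^n$, known input $u_k\in\R^m$, output $y_k\in\R^p$, and measurement noise $v_k$. Fix a window length $N$. For $k\ge N$, let $Y_k$ and $V_k$ stack the last $N$ outputs and noise values, let $U_k=(u_{k-N+1},\ldots,u_{k-1})$, and let $z_k=x_{k-N+1}$ be the oldest state in the window. With $F^u=F(\cdot,u)$,
\[
Y_k=H^{U_k}(z_k)+V_k,\qquad
H^{U_k}:=\big(h,\ h\circ F^{u_{k-N+1}},\ \ldots,\ h\circ F^{u_{k-1}}\circ\cdots\circ F^{u_{k-N+1}}\big).
\]
A subscript $x$ denotes the Jacobian with respect to the state.

Newton-type observers solve this equation approximately at each sample. Moraal and Grizzle~\cite{MG} proved local convergence for finitely many Newton steps, and obtained a global result by using a continuous Newton flow. Later designs include a hybrid Newton observer~\cite{BA} and globally convergent pseudo-Newton observers with a line search~\cite{Hanba}. Moving-horizon estimators with incomplete optimization are robustly stable given an auxiliary observer~\cite{SM} or convexity assumptions~\cite{Ale}.

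Chakrabarti and Chopra~\cite{CC23} introduced the IPG observer, which replaces the inverse Jacobian by a recursively updated preconditioner, as in the optimizer of~\cite{CGC}. The method has also been used in moving-horizon estimation~\cite{LCC} and underwater navigation~\cite{JLC}. The observer keeps an estimate $w_k^{(i)}$ of $z_k$ and a matrix $K_k^{(i)}\in\R^{n\times n}$. At each $k\ge N$ it computes, for $i=0,\ldots,d-1$,
\begin{align}
K_k^{(i+1)}&=K_k^{(i)}-\alpha^{(i)}\big(A^{U_k}(w_k^{(i)})K_k^{(i)}-I\big), \label{eq:K}\\
w_k^{(i+1)}&=w_k^{(i)}-\delta^{(i)}K_k^{(i)}S^{U_k}(w_k^{(i)})\big(H^{U_k}(w_k^{(i)})-Y_k\big), \label{eq:w}
\end{align}
where $A^U=S^UH^U_x$, and then sets
\begin{equation}
\hat x_k=F^{u_{k-1}}\circ\cdots\circ F^{u_{k-N+1}}(w_k^{(d)}),\qquad
w_{k+1}^{(0)}=F^{u_{k-N+1}}(w_k^{(d)}),\qquad K_{k+1}^{(0)}=K_k^{(d)}. \label{eq:prop}
\end{equation}
In the \emph{square form}, $n=Np$ and $S^U=I$. This is exactly the observer analyzed in~\cite{CC24}. In the \emph{least-squares form}, $Np\ge n$ and $S^U=(H_x^U)^T$, so that $K_k^{(i)}S^{U_k}$ approximates a pseudo-inverse. We treat both forms together. A \emph{schedule} is a list of real pairs $(\alpha^{(i)},\delta^{(i)})$, $0\le i<d$. It is fixed in advance and is the same at every sample.

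To our knowledge, the only convergence theorem for this observer is~\cite[Theorem~1]{CC24}, which we review in Section~\ref{sub:prior}. It assumes exact measurements and accurate initial values of both $w$ and $K$. It also limits the distance between consecutive states, and this limit cannot be removed by performing more iterations.

\medskip\noindent{\bf Summary of Contributions}:
All results assume $C^2$ data, compact state and input sets, and the observability rank condition.
\begin{itemize}[leftmargin=*]
\item Theorem~\ref{thm:main} is the main result. It uses a spectral condition weaker than that of~\cite{CC24}, a suitable schedule, and large $d$. It gives convergence from any prescribed compact subset of the Newton basin and any prescribed bounded set of preconditioners, with no limit on the motion of the state and with a bound for small noise. The logarithm of the contraction factor is quadratic in $d$, whereas the argument of~\cite{CC24} gives one that is linear in $d$.
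\item Theorem~\ref{thm:explicit} gives an explicit asymptotic rate for any $d$, for exact measurements, unit $\delta^{(i)}$, and a contractive preconditioner update. It improves the rate of~\cite{CC24} under the hypotheses of that paper.
\item Theorem~\ref{thm:lower} shows on a scalar system that the exponent in Theorem~\ref{thm:main} is asymptotically optimal when $\alpha^{(i)}$ lies in the range used in~\cite{CC24}.
\item Theorem~\ref{thm:dich} replaces the pointwise spectral condition by a condition along trajectories. Under the additional hypotheses stated there, its strict form is sufficient for local convergence and its non-strict form is necessary.
\end{itemize}
Several ingredients are known. The use of the Newton flow in observers is from~\cite{MG}, and tracking a matrix inverse by an auxiliary dynamical system appears in~\cite{GM}. Superlinear convergence of IPG on a fixed strongly convex problem is from~\cite{CGC}. Update~\eqref{eq:K} is a Richardson iteration, for which cyclic parameters and residual polynomials are classical~\cite{OS}. The proof of Theorem~\ref{thm:dich} uses the joint spectral radius~\cite{RS} and a leading-coefficient estimate in the spirit of Herman's bound for Lyapunov exponents~\cite{Her}.

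\section{Assumptions and Prior Results}
\label{sec:prelim}

Norms are Euclidean or induced Euclidean. In a product of matrices, later factors stand on the left.

\subsection{Assumptions}
\label{sub:assump}

\begin{assumption}\label{as:compact}
There are compact sets $\cO\subset\R^n$ and $\cU\subset\R^m$ with $(x_k,u_k)\in\cO\times\cU$ for all $k\ge1$. Every trajectory of~\eqref{eq:sys} with this property is called admissible.
\end{assumption}

\begin{assumption}\label{as:smooth}
The maps $F(\cdot,u)$ and $h$ are $C^2$ on $\R^n$, and $F$ and its first two state derivatives are continuous on $\R^n\times\cU$.
\end{assumption}

\begin{assumption}\label{as:rank}
$H_x^U(x)$ has rank $n$ for every $(x,U)\in\Theta:=\cO\times\cU^{N-1}$.
\end{assumption}

A \emph{pattern} is a list $a=(a_0,\ldots,a_{s-1})$ of real numbers, extended periodically. For a compact $\cC\subset\R^n$, let $\Sigma(\cC)$ be the compact set of all eigenvalues of $A^U(w)$ with $w\in\cC$ and $U\in\cU^{N-1}$. Put
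\[
P_a(\lambda)=\prod_{j=0}^{s-1}(1-a_j\lambda),\qquad
\rho(a,\cC)=\max_{\lambda\in\Sigma(\cC)}|P_a(\lambda)|^{1/s}.
\]

\begin{assumption}\label{as:spec}
There is an open set $\Omega\supset\cO$ such that every compact $\cC\subset\Omega$ admits a pattern $a$ with $\rho(a,\cC)<1$.
\end{assumption}

Since $P_a(0)=1$, Assumption~\ref{as:spec} makes $A^U$ invertible on $\Omega$. For $(x,U)\in\Theta$, the \emph{Newton flow} $\varphi_t$ is the local flow on $\Omega$ of
\begin{equation}
\dot w=f(w):=-A^U(w)^{-1}S^U(w)\big(H^U(w)-H^U(x)\big). \label{eq:flow}
\end{equation}
The \emph{Newton basin} $\cB$ is the set of triples $(w,x,U)\in\Omega\times\Theta$ for which $\varphi_t(w)$ exists for all $t\ge0$ and tends to $x$.

\begin{lemma}\label{lem:assump}
Let Assumptions~\ref{as:compact}--\ref{as:smooth} hold and let $\Omega\supset\cO$ be open. Assumption~\ref{as:spec} holds if one of the following is true throughout $\Omega\times\cU^{N-1}$:
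\begin{enumerate}[label=(\alph*),nosep]
\item in the square form, every eigenvalue of $H_x^U$ has $\operatorname{Re}\lambda>0$;
\item in the square form, every eigenvalue of $H_x^U$ has $|\operatorname{Im}\lambda|<|\operatorname{Re}\lambda|$;
\item in the least-squares form, $H_x^U$ has rank $n$.
\end{enumerate}
Suppose further that $n=Np$ and that Assumption~\ref{as:spec} holds with $\Omega=\R^n$. If each $H^U$ is proper, or if $H_x^U+(H_x^U)^T\succ0$ everywhere, then $\cB=\R^n\times\Theta$.
\end{lemma}

\begin{proof}
In cases (a) and (c), $\Sigma(\cC)$ is a compact subset of the open right half-plane. Hence $|1-\alpha\lambda|^2=1-2\alpha\operatorname{Re}\lambda+\alpha^2|\lambda|^2<1$ on it for every small $\alpha>0$, and the pattern $(\alpha)$ works. In case (b), the pattern $(\alpha,-\alpha)$ gives $1-\alpha^2\lambda^2$, and the same argument applies because $\operatorname{Re}(\lambda^2)>0$.

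For the last claim we show that $H^U$ is a diffeomorphism onto a convex set. A proper local diffeomorphism of $\R^n$ is a diffeomorphism onto $\R^n$, by Hadamard's theorem~\cite{Gor}. In the other case $H^U$ is strictly monotone, hence injective. The range of a continuous monotone map on $\R^n$ lies between a convex set and its closure~\cite[12.7 and 12.41]{RW}. Here the range is also open, so it is convex. Since $(A^U)^{-1}S^U=(H_x^U)^{-1}$ in both forms,
\[
\varphi_t(w)=(H^U)^{-1}\big(H^U(x)+e^{-t}(H^U(w)-H^U(x))\big)\longrightarrow x. \qedhere
\]
\end{proof}

The eigenvalue assumption of~\cite{CC24} asks for real positive eigenvalues on all of $\R^n$. It is therefore a special case of (a).

\subsection{Prior Results}
\label{sub:prior}

Theorem~1 of~\cite{CC24} concerns the square form with $\delta^{(i)}=1$ and no noise. It is stated for systems without inputs, with $\cO$ convex and $H$ injective on $\cO$. Let $L_1,l,\gamma,L_2$ be Lipschitz constants of $F,H,H_x,H_x^{-1}$, and let $\Lambda$ bound the eigenvalues of $H_x$. The step-sizes lie in $(0,1/\Lambda)$, and $\rho_0:=\sup_{i,k}\norm{I-\alpha^{(i)}H_x(w_k^{(i)})}$. The conclusion is $\norm{\hat x_{N+k}-x_{N+k}}\le\mu^{-k}\norm{w_N^{(0)}-x_1}$. The hypotheses imply
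\begin{gather}
1<\mu<1/\rho_0,\qquad L_1\le\mu^{d-1},\qquad
l\norm{K_N^{(0)}-H_x(x_1)^{-1}}\le\frac1{2\mu}, \label{eq:old1}\\
lL_2\limsup_{k\to\infty}\norm{x_{k+1}-x_k}\le\frac{1-\rho_0^d}{2\mu}, \label{eq:old2}
\end{gather}
as well as a smallness condition on $\gamma\norm{w_N^{(0)}-x_1}$. Inequality~\eqref{eq:old2} is the limit of condition (iv) there, and its right side is below $1/2$ for every tuning.

The condition $\rho_0<1$ is an additional restriction. Contrary to~\cite[Lemma~3]{CC24}, it does not follow from positivity of the eigenvalues. For $H_x=\left(\begin{smallmatrix}1&3\\0&1\end{smallmatrix}\right)$ and $\xi=(1,-1)^T$ we have $\xi^TH_x\xi<0$, so $\norm{I-\alpha H_x}>1$ for all $\alpha>0$.

Our proofs do not rely on~\cite{CC24} or~\cite{CGC}. They use three classical facts.
\begin{enumerate}[label=(F\arabic*),leftmargin=*]
\item If all matrices $X$ in a compact set have spectral radius below $\theta$, then $\norm{X^t}\le M\theta^t$ for all $t\ge0$, with a common $M$. This follows from Cauchy's formula on $|\lambda|=\theta$.
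\item (Chebyshev) If a real polynomial of degree at most $D$ is bounded in modulus by $C$ on $[-t_0,t_0]$, its coefficient of $t^D$ has modulus at most $C(2/t_0)^D$.
\item (Runge) If $\Sigma\subset\mathbb C$ is compact and $0$ lies in the unbounded component of $\mathbb C\setminus\Sigma$, some polynomial $Q$ has $Q(0)=1$ and $\max_\Sigma|Q|<1$.
\end{enumerate}
Applying (F1) to $P_a(A^U(w))$ shows that, if $\rho(a,\cC)<\sigma$, there is $M\ge1$ with
\begin{equation}
\Big\lVert\prod_{j=i}^{t-1}\big(I-a_jA^U(w)\big)\Big\rVert\le M\sigma^{t-i}
\qquad(t\ge i\ge0,\ w\in\cC,\ U\in\cU^{N-1}). \label{eq:power}
\end{equation}

\section{Convergence of IPG Observer}
\label{sec:conv}

Let $L\ge1$ bound $\norm{F_x(w,u)}$ for $\operatorname{dist}(w,\cO)\le1$ and $u\in\cU$. Put
\[
A_k=A^{U_k}(z_k),\qquad \eta=\max_{(x,U)\in\Theta}\norm{A^U(x)^{-1}S^U(x)}.
\]
Thus $\eta$ is the largest norm of the inverse, or pseudo-inverse, of $H_x^U$ on $\Theta$.

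The next three lemmas concern a single sample. In them $(x,U)\in\Theta$, the data are $Y=H^U(x)+V$, and $(w_i,K_i)$ are the iterates of~\eqref{eq:K}--\eqref{eq:w}. We write
\[
A=A^U(x),\qquad e_i=w_i-x,\qquad E_i=K_i-A^{-1},\qquad \nu=\norm V.
\]
All constants, including those in $O(\cdot)$, are uniform over $\Theta$. By Assumption~\ref{as:smooth}, the maps $H^U,S^U,A^U$ are uniformly Lipschitz on bounded sets, and on such sets
\begin{equation}
S^U(w)\big(H^U(w)-H^U(x)\big)=A(w-x)+O(\norm{w-x}^2). \label{eq:taylor}
\end{equation}
For a given schedule, define
\[
P_i(\lambda)=\prod_{j<i}(1-\alpha^{(j)}\lambda),\qquad
\bar K_i=A^{-1}+P_i(A)E_0,\qquad
T_i=\prod_{j<i}\big(I-\delta^{(j)}\bar K_jA\big).
\]

\begin{lemma}[Linearization]\label{lem:lin}
Let Assumptions~\ref{as:compact}--\ref{as:rank} hold. Fix a schedule and bounded ranges for $e_0$, $K_0$ and $V$. Then $(w_i,K_i)$ is uniformly Lipschitz in $(w_0,V)$, and there is $c$ such that, for $0\le i\le d$,
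\[
\norm{e_i}+\norm{K_i-\bar K_i}\le c(\norm{e_0}+\nu),\qquad
\norm{e_i-T_ie_0}\le c(\norm{e_0}^2+\nu).
\]
\end{lemma}

\begin{proof}
The finitely many iterates stay in a bounded set, on which each update is Lipschitz. For $(w_0,V)=(x,0)$ they equal $(x,\bar K_i)$, which gives the first inequality. Together with~\eqref{eq:taylor}, it yields $e_{i+1}=(I-\delta^{(i)}\bar K_iA)e_i+O(\norm{e_0}^2+\nu)$. The second inequality follows by induction.
\end{proof}

Our schedules have two phases. A damped phase brings both the estimate and the preconditioner close to their targets, however far the target of the preconditioner has moved since the previous sample. It may enlarge a small error $e_0$, but only by a fixed factor. An undamped phase then absorbs that factor. Individual iterations therefore need not reduce the error, and it was this requirement that led to~\eqref{eq:old2}.

\begin{lemma}[Damped phase]\label{lem:damped}
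Let Assumptions~\ref{as:compact}--\ref{as:spec} hold. There is $r_0\in(0,1]$ such that
\[
\cW_0:=\{(w,x,U):(x,U)\in\Theta,\ \norm{w-x}\le r_0\}\subset\cB.
\]
For every compact $\cW\subset\cB$ and all $R,r>0$, there is a schedule of some length $d_0$, with periodic $\alpha^{(i)}$ and constant $\delta^{(i)}\in(0,1]$, such that
\[
(w_0,x,U)\in\cW,\quad \norm{K_0}\le R,\quad V=0
\qquad\Longrightarrow\qquad \norm{e_{d_0}}\le r,\quad\norm{E_{d_0}}\le r.
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:taylor}, $f(w)=-(w-x)+O(\norm{w-x}^2)$ near $x$. Choose $r_0\le1$ so that $\norm{w-x}\le r_0$ implies $w\in\Omega$ and $(w-x)^Tf(w)\le-\norm{w-x}^2/2$. Balls about $x$ of radius at most $r_0$ are then forward invariant, and $\cW_0\subset\cB$.

Choose $r'\in(0,\min\{r,r_0\}]$ so that $\norm{w-x}\le r'$ implies $\norm{A^U(w)^{-1}-A^{-1}}\le r/2$. By continuous dependence, the sets $\{(w,x,U)\in\cW:\norm{\varphi_t(w)-x}<r'/2\}$ are relatively open. They increase with $t$ and cover $\cW$, so one of them, for $t=\tau>0$, equals $\cW$. The points $\varphi_t(w)$ with $0\le t\le\tau$ and $(w,x,U)\in\cW$ form a compact subset of $\Omega$. Let $\cC\subset\Omega$ be its closed $b$-neighborhood, with $0<b\le r'/2$. The identity $X^{-1}-Z^{-1}=X^{-1}(Z-X)Z^{-1}$ shows that $(A^U)^{-1}$, and hence $f$, is uniformly Lipschitz on $\cC$.

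Take a pattern $a$ with $\rho(a,\cC)<1$. By~\eqref{eq:power}, some multiple $T$ of its period satisfies $\norm{\prod_{i<T}(I-a_iA^U(w))}\le1/2$ on $\cC$. We use $J$ blocks of $T$ iterations, with $\alpha^{(i)}=a_i$ and $\delta^{(i)}=\delta:=\tau/(JT)\le1$. The constants below do not depend on $J$. Put
\[
\omega_j=w_{jT},\qquad D_j=K_{jT}-A^U(\omega_j)^{-1},\qquad
R_1=R+1+\max_{\cC\times\cU^{N-1}}\norm{A^U(w)^{-1}}.
\]

Suppose that $\omega_j\in\cC$ and $\norm{D_j}\le R_1$. During block $j$ the iterates stay in a bounded set independent of $\delta$, so $w$ stays within $O(\delta)$ of $\omega_j$. Hence, for $0\le t\le T$,
\[
K_{jT+t}=A^U(\omega_j)^{-1}+\prod_{i<t}\big(I-a_iA^U(\omega_j)\big)D_j+O(\delta).
\]
Summing~\eqref{eq:w} over the block gives
\begin{equation}
\omega_{j+1}=\omega_j+T\delta f(\omega_j)+O(\delta\norm{D_j}+\delta^2). \label{eq:euler}
\end{equation}
If also $\omega_{j+1}\in\cC$, the case $t=T$ gives $\norm{D_{j+1}}\le\norm{D_j}/2+c\delta$. Take $J$ so large that $2c\delta\le1$. Then, as long as $\omega_0,\ldots,\omega_j\in\cC$,
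\begin{equation}
\norm{D_j}\le2^{-j}\norm{D_0}+2c\delta\le R_1. \label{eq:Dj}
\end{equation}

On $[0,\tau]$ the flow satisfies $\varphi_{t+T\delta}=\varphi_t+T\delta f(\varphi_t)+O(\delta^2)$. Let $g_j=\norm{\omega_j-\varphi_{jT\delta}(w_0)}$, so that $g_0=0$. If $j<J$ and $\omega_0,\ldots,\omega_j\in\cC$, then~\eqref{eq:euler}--\eqref{eq:Dj} give $g_{i+1}\le(1+c'\delta)g_i+c'\delta(2^{-i}+\delta)$ for $i\le j$. Therefore
\[
g_{j+1}\le c'e^{c'\tau/T}(2+\tau/T)\,\delta.
\]
For large $J$ this is at most $b$, so $\omega_{j+1}\in\cC$. By induction these bounds hold up to the last block. Thus $\norm{\omega_J-x}\le b+r'/2\le r'$. For large $J$,~\eqref{eq:Dj} also gives $\norm{D_J}\le r/2$. The claim follows with $d_0=JT$.
\end{proof}

\begin{lemma}[Undamped phase]\label{lem:undamped}
Let Assumptions~\ref{as:compact}--\ref{as:rank} hold, let $\rho(a,\cO)<\sigma<1$, and use the steps $(\alpha^{(i)},\delta^{(i)})=(a_i,1)$. There are $r,\nu_0,c>0$ such that, if $\norm{e_0}\le r$, $\norm{E_0}\le r$ and $\nu\le\nu_0$, then for all $i\ge0$
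\[
\norm{E_i}\le1,\qquad
\norm{e_i}\le\sigma^{i(i+1)/2}\norm{e_0}+(\eta+c\sigma^i+c\nu)\,\nu.
\]
\end{lemma}

\begin{proof}
While $\norm{e_i}+\norm{E_i}\le1$, the updates and~\eqref{eq:taylor} give
\[
E_{i+1}=(I-a_iA)E_i-a_i\big(A^U(w_i)-A\big)K_i,\qquad
e_{i+1}=-E_iAe_i+O(\norm{e_i}^2)+K_iS^U(w_i)V.
\]
So there is $c_1\ge1$ with
\begin{align}
\norm{E_{i+1}-(I-a_iA)E_i}&\le c_1\norm{e_i}, \label{eq:Estep}\\
\norm{e_{i+1}}&\le c_1(\norm{e_i}+\norm{E_i})(\norm{e_i}+\nu)+\eta\nu. \label{eq:estep}
\end{align}
To handle non-normal $A$, define the norms
\[
|E|_i=\sup_{t\ge i}\sigma^{i-t}\Big\lVert\prod_{j=i}^{t-1}(I-a_jA)E\Big\rVert .
\]
By~\eqref{eq:power}, $\norm E\le|E|_i\le M\norm E$. By construction, $|(I-a_iA)E|_{i+1}\le\sigma|E|_i$. Put
\[
b=\frac{2Mc_1}{\sigma},\qquad Z_i=|E_i|_i+b\norm{e_i},\qquad
\bar Z=\frac{\sigma}{2c_1},\qquad c_2=\frac{b(\eta+1)}{1-\sigma},
\]
and note that $\norm{e_i}+\norm{E_i}\le Z_i$ and $\bar Z<1$.

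If $Z_i\le\bar Z$, then~\eqref{eq:estep} gives $\norm{e_{i+1}}\le\frac\sigma2\norm{e_i}+(\eta+1)\nu$. With~\eqref{eq:Estep}, this gives $Z_{i+1}\le\sigma Z_i+b(\eta+1)\nu$. Take $r=\bar Z/(2M+2b)$ and $\nu_0=\bar Z/(2c_2)$. By induction,
\[
Z_i\le\sigma^i\bar Z/2+c_2\nu\le\bar Z\qquad(i\ge0).
\]
In particular $\norm{E_i}\le1$ and $c_1Z_i\le\sigma^{i+1}+c_1c_2\nu$. Returning to~\eqref{eq:estep} and using $\norm{e_i}\le Z_i$, we obtain
\[
\norm{e_{i+1}}\le\sigma^{i+1}\norm{e_i}+\big(\eta+c_1(1+c_2)Z_i\big)\nu
\le\sigma^{i+1}\norm{e_i}+(\eta+c_3\sigma^{i+1}+c_3\nu)\nu
\]
for a constant $c_3$. Hence $\norm{e_i}\le\sigma^{i(i+1)/2}\norm{e_0}+g_i\nu$, where $g_0=0$ and $g_{i+1}=\sigma^{i+1}(g_i+c_3)+\eta+c_3\nu$. By induction $g_i\le\bar g:=(\eta+c_3+c_3\nu_0)/(1-\sigma)$. Substituting this bound in the recursion proves the lemma with $c=\bar g+c_3$.
\end{proof}

\begin{theorem}\label{thm:main}
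Let Assumptions~\ref{as:compact}--\ref{as:spec} hold. Fix a compact set $\cW\subset\cB$, numbers $R,\varepsilon>0$, and a pattern $a$ and a number $\varrho$ with $\rho(a,\cO)<\varrho<1$. Then there are a schedule of some length $d_0$, with periodic $\alpha^{(i)}$ and constant $\delta^{(i)}\in(0,1]$, an integer $d_1>d_0$, and $\bar\nu>0$ with the following property.

For any $d\ge d_1$, extend the schedule by $(\alpha^{(i)},\delta^{(i)})=(a_{i-d_0},1)$ for $d_0\le i<d$, and put $q=\varrho^{d^2/2}$. Along every admissible trajectory, if
\[
(w_N^{(0)},x_1,U_N)\in\cW,\qquad\norm{K_N^{(0)}}\le R,\qquad\sup_k\norm{V_k}\le\bar\nu,
\]
then the preconditioners of~\eqref{eq:K}--\eqref{eq:prop} remain bounded and, for all $k\ge N$,
\begin{equation}
\norm{\hat x_k-x_k}\le q^{\,k-N+1}\norm{w_N^{(0)}-x_1}
+L^{N-1}(\eta+\varepsilon)\sum_{j=N}^kq^{\,k-j}\norm{V_j}. \label{eq:main}
\end{equation}
\end{theorem}

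\begin{proof}
We first estimate one sample, then show that the estimate applies at every sample, and finally pass to $\hat x_k$.

{\bf Part 1}: Choose $\sigma\in(\rho(a,\cO),\varrho)$ and take $r,\nu_0,c$ from Lemma~\ref{lem:undamped}. Let
\[
\cW'=\cW\cup\cW_0,\qquad R'=\max\Big\{R,\ 1+\max_\Theta\norm{A^U(x)^{-1}}\Big\}.
\]
Take the schedule that Lemma~\ref{lem:damped} provides for $\cW'$, $R'$ and $r/2$. Consider a sample that starts with
\begin{equation}
(w_0,x,U)\in\cW',\qquad\norm{K_0}\le R',\qquad\nu\le\bar\nu. \label{eq:start}
\end{equation}
By the Lipschitz dependence on $V$ in Lemma~\ref{lem:lin}, if $\bar\nu\le\min\{1,\nu_0\}$ is small enough, then $\norm{e_{d_0}}\le r$ and $\norm{E_{d_0}}\le r$. The same lemma gives $\norm{e_{d_0}}\le B(\norm{e_0}+\nu)$, where $B$ does not depend on $d$. With $t=d-d_0$, Lemma~\ref{lem:undamped} now gives $\norm{K_d}\le R'$ and
\[
\norm{e_d}\le B\sigma^{t(t+1)/2}(\norm{e_0}+\nu)+(\eta+c\sigma^t+c\nu)\nu.
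\]
Since $\sigma<\varrho$ and $d_0$ is fixed, $B\sigma^{t(t+1)/2}\le qL^{-N}$ for all large $d$. Also $\norm{e_0}$ is bounded on $\cW'$. We can therefore choose $d_1$ large and $\bar\nu$ small so that, for all $d\ge d_1$,~\eqref{eq:start} implies
\begin{equation}
\norm{K_d}\le R',\qquad
\norm{e_d}\le qL^{-N}\norm{e_0}+(\eta+\varepsilon)\nu\le r_0L^{-N}. \label{eq:onesample}
\end{equation}

{\bf Part 2}: Let $s_k=\norm{w_k^{(d)}-z_k}$. Condition~\eqref{eq:start} holds at $k=N$. Suppose it holds at $k$. Then $s_k\le r_0L^{-N}\le1$, so~\eqref{eq:prop} gives
\[
\norm{w_{k+1}^{(0)}-z_{k+1}}\le Ls_k\le r_0,\qquad\norm{K_{k+1}^{(0)}}\le R'.
\]
Thus sample $k+1$ starts in $\cW_0$ and satisfies~\eqref{eq:start}. By induction~\eqref{eq:start} holds at every sample, so all iterates are bounded. Moreover, by~\eqref{eq:onesample},
\begin{equation}
s_N\le qL^{-N}\norm{w_N^{(0)}-x_1}+(\eta+\varepsilon)\norm{V_N},\qquad
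s_{k+1}\le qs_k+(\eta+\varepsilon)\norm{V_{k+1}}. \label{eq:sk}
\end{equation}

{\bf Part 3}: Since $L^Ns_k\le1$, each of the $N-1$ propagation steps that produce $\hat x_k$ starts within distance $1$ of the true state. Hence $\norm{\hat x_k-x_k}\le L^{N-1}s_k$. Iterating~\eqref{eq:sk} proves~\eqref{eq:main}.
\end{proof}

\begin{itemize}[leftmargin=*]
\item {\bf Region of attraction}: When $\cB=\R^n\times\Theta$, as in Lemma~\ref{lem:assump}, one schedule serves all initial pairs $(w_N^{(0)},K_N^{(0)})$ in a given bounded set. Nothing beyond $x_1\in\cO$ needs to be known about the initial state. In general some restriction on $w_N^{(0)}$ is unavoidable. On $\R^2=\mathbb C$, take $N=1$, $F(x)=x$, $h(x)=e^x$ and the least-squares form. The estimate $x_1+2\pi\mathrm i$ is then stationary under every schedule.
\item {\bf Step-sizes}: In cases (a) and (c) of Lemma~\ref{lem:assump}, each phase can use one constant positive pair $(\alpha,\delta)$. The numbers $d_0,d_1,\bar\nu$ come from compactness arguments, and we do not claim that they are efficient.
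\item {\bf Number of iterations}: A prescribed contraction factor $q$ is reached as soon as $d\ge\max\{d_1,\sqrt{2\log q/\log\varrho}\}$.
\end{itemize}

\noindent{\bf Relation with Newton observer}:
Solving $H^{U_k}(w)=Y_k$ exactly, or in the least-squares sense, produces the error $A_k^{-1}S^{U_k}(z_k)V_k$ to first order in the noise. Its worst-case gain on $\Theta$ is $\eta$. By~\eqref{eq:sk}, $\limsup_k s_k\le\frac{\eta+\varepsilon}{1-q}\limsup_k\norm{V_k}$. So the IPG observer can be tuned to have a gain at most arbitrarily little above that of exact inversion. We do not claim that its gain is smaller.

\medskip\noindent{\bf An explicit rate for any number of iterations}:
The next result does not need $d$ to be large. Fix an admissible trajectory and a schedule. With upper limits taken as $k\to\infty$, put
\[
\pi_i=\limsup\norm{P_i(A_k)},\quad \Delta=\limsup\norm{A_{k+1}^{-1}-A_k^{-1}},\quad
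l_*=\limsup\norm{A_k},\quad L_*=\limsup\norm{F_x(x_k,u_k)}.
\]
Write $\tilde e_k=w_k^{(0)}-z_k$ and $\tilde E_k=K_k^{(0)}-A_k^{-1}$.

\begin{theorem}\label{thm:explicit}
Let Assumptions~\ref{as:compact}--\ref{as:rank} hold, with $V_k=0$, $d\ge1$, all $\delta^{(i)}=1$, and $\pi_d<1$. Put
\[
q_*=L_*\Big(\frac{l_*\Delta}{1-\pi_d}\Big)^d\ \prod_{i=0}^{d-1}\pi_i .
\]
Every run with $\tilde e_k\to0$ and bounded $\tilde E_k$ satisfies $\norm{\tilde e_{k+1}}\le(q_*+o(1))\norm{\tilde e_k}$. If $q_*<1$, then for each $K_N^{(0)}\in\R^{n\times n}$, all $w_N^{(0)}$ sufficiently close to $x_1$ give such a run.
\end{theorem}

\begin{proof}
In the notation of Lemma~\ref{lem:lin}, $I-\bar K_iA=-P_i(A)E_0A$. Hence, for $(\tilde e_k,\tilde E_k)$ in a bounded set,
\begin{align}
\norm{\tilde E_{k+1}}&\le\norm{P_d(A_k)}\norm{\tilde E_k}+\norm{A_{k+1}^{-1}-A_k^{-1}}+c\norm{\tilde e_k}, \label{eq:tE}\\
\norm{\tilde e_{k+1}}&\le\Big(\norm{F_x(z_k,u_{k-N+1})}\big(\norm{A_k}\norm{\tilde E_k}\big)^d\prod_{i<d}\norm{P_i(A_k)}+c\norm{\tilde e_k}\Big)\norm{\tilde e_k}. \label{eq:te}
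\end{align}
For a run as in the statement,~\eqref{eq:tE} gives $\limsup\norm{\tilde E_k}\le\Delta/(1-\pi_d)$. Then~\eqref{eq:te} gives the first claim.

Let $q_*<q<1$. Choose $b>\Delta/(1-\pi_d)$ with $L_*(l_*b)^d\prod_{i<d}\pi_i<q$. By~\eqref{eq:tE}--\eqref{eq:te}, there are $k_0$ and $r>0$ such that, for $k\ge k_0$, the set $\{\norm{\tilde E}\le b,\ \norm{\tilde e}\le r\}$ is forward invariant and $\norm{\tilde e_{k+1}}\le q\norm{\tilde e_k}$ on it. The run with $w_N^{(0)}=x_1$ has $\tilde e_k=0$ for all $k$, and for it~\eqref{eq:tE} holds without any bound on $\tilde E_k$. This run therefore lies in the interior of the set at some time $k_1\ge k_0$. By continuity, so do the runs with $w_N^{(0)}$ near $x_1$.
\end{proof}

In the setting of~\cite[Theorem~1]{CC24} the estimates converge and the preconditioners are bounded, so $\pi_i\le\rho_0^i$. By~\eqref{eq:old2}, $l_*\Delta/(1-\pi_d)\le1/(2\mu)$. With~\eqref{eq:old1},
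\[
q_*\le2^{-d}\rho_0^{\,d(d-1)/2}\,L_1\mu^{-d}\le2^{-d}\rho_0^{\,d(d-1)/2}\,\mu^{-1}.
\]
For the same system and tuning, this improves the stated rate $\mu^{-1}$ asymptotically by the factor $2^{-d}\rho_0^{d(d-1)/2}$. It improves the rate $L_1\mu^{-d}$, which appears inside the proof in~\cite{CC24}, by the same factor. If $\Delta=0$, as for a convergent trajectory without inputs, then $q_*=0$. The convergence is then superlinear in $k$, even for $d=1$, provided $\pi_d<1$.

\medskip\noindent{\bf Sharpness of the rate}:
We say that a schedule has \emph{local rate $q>0$ on} $\cK\subset\R^{n\times n}$ if there are $C,r>0$ such that, without noise,
\begin{equation}
\norm{\hat x_k-x_k}\le Cq^{\,k-N}\norm{w_N^{(0)}-x_1}\qquad(k\ge N) \label{eq:local}
\end{equation}
for all admissible trajectories, all $K_N^{(0)}\in\cK$, and all $\norm{w_N^{(0)}-x_1}\le r$. By Lemma~\ref{lem:lin}, the derivative of $\hat x_k$ with respect to $w_N^{(0)}$ at $x_1$ is the chronological product of the factors $I-\delta^{(i)}\bar K_iA$ and $F_x$ along the run with $w_N^{(0)}=x_1$. Inequality~\eqref{eq:local} bounds its norm by $Cq^{k-N}$.

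\begin{theorem}\label{thm:lower}
Let $0<\lambda<\Lambda$ and $\rho=1-\lambda/\Lambda$. Consider the square form with $n=m=p=N=1$ and
\[
F(x,u)=x+u,\qquad h(x)=x^2/2,\qquad\cO=[\lambda,\Lambda],\qquad\cU=[-\Lambda,\Lambda].
\]
If a schedule with $\alpha^{(i)}\in[0,1/\Lambda]$ and arbitrary real $\delta^{(i)}$ has local rate $q$ on $\{1/\lambda\}$, then
\[
q\ge\Big(\frac{\min\{\lambda,\Lambda-\lambda\}}{96\Lambda d^2}\Big)^d\rho^{\,d(d-1)/2}.
\]
\end{theorem}

\begin{proof}
Let $\epsilon=\min\{\lambda,\Lambda-\lambda\}/(2d+1)$, $\mathcal I=[\lambda,\lambda+\epsilon]$ and $\theta=\epsilon/(32\Lambda d)$. Here $A(x)=x$. Consider a sample with state $x\in\mathcal I$ and an initial preconditioner $K$ with $1/K\in\mathcal I$. Since $P_d(x)\in[0,1]$, the number $\bar K_d$ is a convex combination of $K$ and $1/x$, so $1/\bar K_d\in\mathcal I$. Also
\[
T_d=\prod_{i<d}f_i(x),\qquad f_i=1-\delta^{(i)}+\delta^{(i)}g_i,\qquad g_i(x)=P_i(x)(1-xK).
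\]
On $\mathcal I$ we have
\[
|1-xK|\le K\epsilon\le\frac13,\qquad
0\le\frac{\alpha^{(j)}}{1-\alpha^{(j)}x}\le\frac1{\Lambda-x}\le\frac1{2d\epsilon},\qquad
P_i(x)\ge\rho^i\Big(1-\frac1{2d+1}\Big)^d\ge\frac{\rho^i}2.
\]
Consequently
\[
-g_i'(x)=P_i(x)\Big(K+(1-xK)\sum_{j<i}\frac{\alpha^{(j)}}{1-\alpha^{(j)}x}\Big)\ge\frac{KP_i(x)}2\ge\frac{\rho^i}{4\Lambda}.
\]
If $|\delta^{(i)}|\ge1/2$, then $f_i$ is monotone with $|f_i'|\ge\rho^i/(8\Lambda)$. So the subset of $\mathcal I$ on which $|f_i|<\theta\rho^i$ has length at most $16\Lambda\theta=\epsilon/(2d)$. If $|\delta^{(i)}|<1/2$, then $|f_i|\ge1/3$ and that subset is empty. These $d$ subsets cannot cover $\mathcal I$, so some $x\in\mathcal I$ has $|T_d|\ge\theta^d\rho^{d(d-1)/2}$.

Starting from $K=1/\lambda$, choose $x_1,x_2,\ldots$ successively in this way. The inputs $u_k=x_{k+1}-x_k$ make this trajectory admissible. The derivative of $\hat x_k$ then has modulus at least $(\theta^d\rho^{d(d-1)/2})^k$, so $q\ge\theta^d\rho^{d(d-1)/2}$. Finally, $2d+1\le3d$.
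\end{proof}

This system satisfies Lemma~\ref{lem:assump}(a) with $\Omega=(0,\infty)$. Theorem~\ref{thm:main} applies with $a=(1/\Lambda)$, any $\varrho\in(\rho,1)$, and a small positive $\alpha$ in the damped phase. Hence the infimum $q_d$ of the local rates of schedules of length $d$ with $\alpha^{(i)}\in[0,1/\Lambda]$ satisfies $d^{-2}\log q_d\to\frac12\log\rho$.

\medskip\noindent{\bf Relaxing Assumption~\ref{as:spec}}:
It is suggested in~\cite{CC24} that the eigenvalue assumption can be dropped by replacing $H_x$ with $H_x+\beta I$ in~\eqref{eq:K}. This does not suffice. For $N=1$, $F(x)=x$, $h(x)=-x$ and $\beta>1$, small positive $\alpha$ makes the preconditioner tend to $1/(\beta-1)$. With $\delta^{(i)}=1$, the factor multiplying the error at each iteration then tends to $\beta/(\beta-1)>1$. Cases (b) and (c) of Lemma~\ref{lem:assump} do cover this example.

To see what the recursion needs in general, define for a pattern $a$ and an admissible trajectory
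\[
\Psi_k=P_a(A_{N+k-1})\cdots P_a(A_N),\qquad
\hat\rho(a)=\lim_{k\to\infty}\big(\sup\norm{\Psi_k}\big)^{1/k}.
\]
The supremum is over admissible trajectories. It is submultiplicative in $k$, so the limit exists.

\begin{theorem}\label{thm:dich}
Let Assumptions~\ref{as:compact}--\ref{as:rank} hold.
\begin{enumerate}[label=(\roman*),leftmargin=*]
\item Suppose that $F_x$ is invertible on $\cO\times\cU$. If a schedule with some $\delta^{(i)}\ne0$ has a local rate on a nonempty open set $\cK$, then $\hat\rho(\alpha^{(0)},\ldots,\alpha^{(d-1)})\le1$.
\item Suppose that $0$ lies in the unbounded component of $\mathbb C\setminus\Sigma(\cO)$. If $\hat\rho(a)<1$ for some pattern $a$, then for every $q\in(0,1)$ and $R>0$ there is a schedule, with step-sizes of either sign, that has local rate $q$ on $\{\norm K\le R\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
{\bf Part 1} (proof of (i)): Let $a=(\alpha^{(0)},\ldots,\alpha^{(d-1)})$ and suppose that $\hat\rho(a)>\kappa>1$. The admissible trajectories form a shift-invariant set that is compact in the product topology. If each of them had an index $k\ge1$ with $\norm{\Psi_k}<\kappa^k$, compactness would allow these indices to be bounded. Cutting trajectories into such pieces would give $\sup\norm{\Psi_k}=O(\kappa^k)$, which is false. So we may fix a trajectory with $\norm{\Psi_k}\ge\kappa^k$ for all $k$.

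Choose a closed ball in $\cK$ with center $K_*$ and radius $t_0>0$. For unit vectors $\xi,\zeta$ and $|t|\le t_0$, take $K_N^{(0)}=K_*+t\xi\zeta^T$. Number the iterations with $\delta^{(i)}\ne0$ in the first $k$ samples by $j=1,\ldots,D$, so that $k\le D\le dk$. Let $\delta_{[j]},A_{[j]},K_{[j]}$ be the corresponding quantities along the run with $w_N^{(0)}=x_1$. The derivative of $\hat x_{N+k-1}$ with respect to $w_N^{(0)}$ is
\[
\mathcal T(t)=\prod_{j=1}^DB_j\big(I-\delta_{[j]}K_{[j]}A_{[j]}\big),
\]
where each $B_j$ is a product of at most $N$ factors $F_x$, possibly empty.

By~\eqref{eq:K}, $K_{[j]}$ is affine in $t$ with slope $G_j\xi\zeta^T$, where $G_j$ is the product of all factors $I-\alpha^{(i)}A$ that precede iteration $j$. If that iteration belongs to the $s$-th sample, then $\Psi_s$ is obtained from $G_j$ by at most $d$ further factors. Hence $\norm{G_j}\ge c\kappa^s$ with a fixed $c>0$. The matrix $\mathcal T(t)$ is a polynomial of degree at most $D$, and its coefficient of $t^D$ has norm
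\[
\Gamma=\prod_{j=1}^D|\delta_{[j]}|\cdot\norm{B_DG_D\xi}\cdot\norm{A_{[1]}^T\zeta}\cdot
\prod_{j=1}^{D-1}\big|\zeta^TA_{[j+1]}B_jG_j\xi\big|.
\]
By~\eqref{eq:local}, $\norm{\mathcal T(t)}\le Cq^{k-1}$ for $|t|\le t_0$. Applying (F2) to the entries of $\mathcal T$ gives $\log\Gamma\le O(k)$, uniformly in $\xi$ and $\zeta$.

Now let $\xi,\zeta$ be independent and uniform on the unit sphere, and put $c_n=-\mathbb E\log|\zeta_1|<\infty$. For a fixed vector $y\ne0$, we have $\mathbb E\log|\zeta^Ty|=\log\norm y-c_n$. For a matrix $X\ne0$ with a leading unit right singular vector $y$, we have $\norm{X\xi}\ge\norm X\,|y^T\xi|$. Therefore
\[
\mathbb E\log\norm{X\xi}\ge\log\norm X-c_n,\qquad
\mathbb E\log|\zeta^TX\xi|\ge\log\norm X-2c_n.
\]
The matrices $A_{[j]}$ and $B_j$ have uniformly bounded inverses, and $\delta_{[j]}$ takes finitely many nonzero values. So
\[
\mathbb E\log\Gamma\ge\sum_{j=1}^D\log\norm{G_j}-O(k)\ge\tfrac12k^2\log\kappa-O(k).
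\]
For large $k$ this contradicts the upper bound.

{\bf Part 2} (proof of (ii)): Since $\hat\rho(a)<1$, there is $R'\ge R$ that bounds, along all admissible trajectories, every solution of
\begin{equation}
K_{k+1}=A_k^{-1}+P_a(A_k)\big(K_k+X_k-A_k^{-1}\big)+X_k',\qquad
\norm{K_N}\le R,\quad\norm{X_k}\le1,\quad\norm{X_k'}\le1. \label{eq:Kpert}
\end{equation}
We construct a list of iterations that contracts the error and almost restores the preconditioner. We use the single-sample notation, and all estimates are uniform over $\Theta$ and $\norm{K_0}\le R'$. Choose $\epsilon>0$ with $\epsilon\norm{E_0}\norm A\le1/4$ on this set.

Take $Q$ from (F3) for $\Sigma(\cO)$. This set is symmetric under conjugation, so we may replace the coefficients of $Q$ by their real parts. By (F1), after replacing $Q$ by a power, $\norm{Q(A)}\le\epsilon/2$. As $\tau\to0$, $(I-e^{-\tau A})/\tau\to A$ uniformly. Expanding $Q((I-e^{-\tau A})/\tau)$ for a small fixed $\tau>0$ gives real numbers $c_0,\ldots,c_J$, independent of $A$, with
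\[
\sum_jc_j=Q(0)=1,\qquad\Big\lVert\sum_jc_je^{-j\tau A}\Big\rVert\le\epsilon.
\]
Put $K(t)=A^{-1}+e^{-tA}E_0$. Then
\[
\prod_{j=0}^J\big(I-\delta c_jK(j\tau)A\big)=(1-\delta)I-\delta\sum_jc_je^{-j\tau A}E_0A+O(\delta^2).
\]
For a small fixed $\delta>0$, this matrix has norm at most $1-\delta/2$. So a fixed power of it has norm at most $q/(4L)$.

A schedule can approximate this finite product. An iteration with steps $(0,\delta c_j)$ applies the factor $I-\delta c_j\bar KA$ and leaves $\bar K$ unchanged. A string of $M$ iterations with steps $((t'-t)/M,0)$ leaves $w$ unchanged and multiplies $\bar K-A^{-1}$ by $(I-(t'-t)A/M)^M$. This matrix tends uniformly to $e^{-(t'-t)A}$ as $M\to\infty$, for either sign of $t'-t$. Use such strings to pass between the successive times $j\tau$ in the product, and finally to return to $t=0$. For large $M$, the linearized error map of the resulting list has norm at most $q/(2L)$, and its final $\bar K$ is within $1$ of $K_0$. Complete the schedule by appending $(a_0,0),\ldots,(a_{s-1},0)$.

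By Lemma~\ref{lem:lin}, there is $r\in(0,L^{-N}]$ such that $\norm{e_0}\le r$ and $V=0$ imply $\norm{e_d}\le(q/L)\norm{e_0}$ and $\norm{K_d-\bar K_d}\le1$. Let $\norm{\tilde e_N}\le r$. By induction on $k$, the matrices $K_k^{(0)}$ satisfy~\eqref{eq:Kpert}, so $\norm{K_k^{(0)}}\le R'$, and $\norm{\tilde e_{k+1}}\le q\norm{\tilde e_k}$. Propagating as in Part~3 of the proof of Theorem~\ref{thm:main} gives~\eqref{eq:local} with $C=L^{N-1}$.
\end{proof}

Part (i) shows that the half-plane in Lemma~\ref{lem:assump}(a) cannot be enlarged when all $\alpha^{(i)}$ are positive. If $A$ has an eigenvalue with $\operatorname{Re}\lambda\le0$ at an equilibrium in $\cO\times\cU$, then $|1-\alpha^{(i)}\lambda|>1$ for every $i$, and so $\hat\rho>1$.

Away from equilibria such eigenvalues can be tolerated. On $\R^2=\mathbb C$, take the square form with
\[
N=1,\qquad h(x)=e^x,\qquad F(x)=\mathrm i\pi/2-x,\qquad\cO=\{\mathrm i\phi:0\le\phi\le\pi/2\}.
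\]
Then $A(\mathrm i\phi)$ is the rotation by $\phi$, and $\Sigma(\cO)$ is the closed right half of the unit circle. It contains $\pm\mathrm i$, so Assumption~\ref{as:spec} fails. For $a=(1/2)$, however,
\[
\norm{\Psi_2}^2=(\tfrac54-\cos\phi)(\tfrac54-\sin\phi)\le\tfrac9{16},
\]
because $\cos\phi+\sin\phi\ge1$. Thus $\hat\rho(a)<1$, and part (ii) gives local convergence at any prescribed rate.

\section{Conclusion}

Under a spectral condition, and with a suitable schedule, the IPG observer needs neither a slowly moving state nor an accurate initial preconditioner. A damped phase followed by sufficiently many undamped iterations gives convergence from any prescribed compact subset of the Newton basin, with an input-to-state bound for small measurement noise. The contraction exponent is quadratic in the number of iterations, and its leading constant is optimal on a scalar example when $\alpha^{(i)}\in[0,1/\Lambda]$. Theorem~\ref{thm:dich} leaves open the marginal case $\hat\rho=1$ and spectra that surround the origin. It also remains to explain the advantage over the Newton observer under noise that was observed numerically in~\cite{CC23}.

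\end{document}
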